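# A Learned Baseline Makes Natural Policy Gradient Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether on-policy sampling with a baseline explores as efficiently as any method can. We show that it does, once the importance weight of natural policy gradient (NPG) is truncated at a learned level and the step is given a second-order correction. The resulting actor-critic keeps no model, visit counts or confidence bounds, uses no oracle, and has no instance-dependent parameter. On every bandit with rewards in $[0,1]$, and on every finite ergodic MDP under the discounted or average-reward criterion, its expected regret is $(C^*+o(1))\log T$. Here $C^*$ is **exactly the constant in the Lai–Robbins and Burnetas–Katehakis lower bounds**, for every initialization. The sub-optimality of the last iterate is $t^{-1+o(1)}$, almost surely and in expectation. To our knowledge, this is the first policy gradient method to attain these bounds, and the first model-free method of any kind to do so in MDPs. The analysis treats the inverse probability of an action as the wealth of a gambler who bets that the action is worse than the baseline. Shifting the baseline by any nonzero constant destroys logarithmic regret.

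## 1 Introduction

A policy gradient (PG) method learns from actions drawn by the policy it is changing, so its update rule is also its exploration rule. Chung et al. [6] and Mei et al. [19] showed that this coupling can make stochastic NPG [12] commit to a sub-optimal action. Mei et al. [20] then proved that subtracting the state value restores almost sure convergence, and gave an $O(1/t)$ rate. They suggested that this mechanism could balance exploration and exploitation without uncertainty estimates or optimism.

Their algorithms, however, need the quantities that exploration is meant to discover. In bandits with noisy rewards, both the baseline and the learning rate are computed from the true mean rewards. In MDPs, the update uses exact advantages. The rate also contains an unquantified constant that depends on the initialization. They left open whether the baseline can be estimated and whether this constant can be removed.

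Later work on oracle-free PG found obstacles. Softmax PG converges almost surely in bandits for every constant learning rate [21, 22]. But its expected regret can be polynomial once the learning rate exceeds a threshold of the order of the reward gap [1], and the known logarithmic bounds tune the learning rate to that gap [1, 8, 16, 17]. In episodic MDPs, policy optimization with exploration bonuses [7, 18] and optimistic Q-learning [28] have logarithmic or polylogarithmic regret, but not the optimal constant.

The optimal constant is known for bandits [4, 15] and for ergodic MDPs [5]. In MDPs, the algorithms known to attain it estimate the transition kernel and plan in the estimated model [5, 23, 24]. It has therefore been unclear whether a local, incremental update must explore less efficiently.

We show that it need not. **First**, we give an on-policy NPG method whose baseline is learned by TD(0), and prove that it attains the optimal constant on every instance. The proof rests on three findings.

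1. The learned baseline keeps the softmax normalizer bounded, so no action probability falls much below $1/t$.
2. While an action beats the baseline, a power *greater than one* of its inverse weight is a supermartingale. This makes the expected time spent on plateaus finite.
3. Gradient descent on the truncation level makes each sample of a bad action lower its logit, on average, by exactly the information that the sample carries.

**Next**, we show that the baseline must be centered at the value. A higher baseline gives polynomial regret, and a lower one can give linear regret.

Several ingredients are borrowed. Two-time-scale actor-critics are classical [3, 14], as are truncated importance weights [11] and step sizes adapted by gradient descent [26]. The betting view of testing a mean follows [13, 27], and Denisov and Walton [8] use the inverse probability of the optimal arm as a Lyapunov function. The dual formula for the optimal constant is due to Honda and Takemura [9], whose MED algorithm [10] samples an arm with probability exponentially small in the evidence against it. The closest bandit work is that of Baudry et al. [2], who evaluate this dual with an online portfolio algorithm. Our contribution is to build the mechanism into NPG, and to analyze it against a bootstrapped on-policy baseline that moves with the policy.

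Section 2 presents the algorithm and the main results. Section 3 discusses the role of the baseline, and Section 4 concludes. All proofs are in the appendix.

## 2 On-policy Stochastic NPG with a Learned Baseline

We begin with a one-state MDP. Each action $a$ in a finite set $\mathcal A$ has an unknown reward distribution $\nu_a$ on $[0,1]$, with mean $r(a)$. Let $r^*=\max_a r(a)$ and $\Delta(a)=r^*-r(a)$. At time $t$ the learner draws $a_t\sim\pi_t=\mathrm{softmax}(\theta_t)$ and observes $x_t\sim\nu_{a_t}$. Only the logit of $a_t$ is changed.

**Update 1** (NPG with the true value baseline [20]).
$$\theta_{t+1}(a_t)=\theta_t(a_t)+\frac{\eta}{\pi_t(a_t)}\,\big(x_t-\pi_t^\top r\big).$$

For noisy rewards, [20] takes $\eta$ proportional to $\pi_t(a_t)\,|r(a_t)-\pi_t^\top r|$.

### 2.1 Optimal Regret with a Learned Baseline

We replace the true value by a running estimate $V_t$, and the oracle learning rate by a learned truncation level $\lambda_t$.

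**Update 2** (Truncated NPG with a learned baseline).
$$\theta_{t+1}(a_t)=\theta_t(a_t)-\log\big(1-\beta_t\,(x_t-V_t)\big),\qquad \beta_t=\min\Big\{\frac{\eta_t}{\pi_t(a_t)},\ \lambda_t\Big\}.$$

Since $-\log(1-z)=z+O(z^2)$, this is the NPG step to first order whenever the truncation is inactive. Algorithm 1 below specifies $V_t$, $\lambda_t$ and $\eta_t$.

**Theorem 1** (Optimal regret in bandits). *Run Algorithm 1 with one state and $\gamma=0$. For all reward distributions on $[0,1]$ and every initialization,*
$$\lim_{T\to\infty}\frac{\mathbb E\sum_{t\le T}\Delta(a_t)}{\log T}=\sum_{a:\Delta(a)>0}\frac{\Delta(a)}{\mathcal K(a)},\qquad \mathcal K(a)=\sup_{0\le y<1/(1-r^*)}\mathbb E_{x\sim\nu_a}\log\big(1-y(x-r^*)\big).$$

We use the conventions $1/0=\infty$ and $1/\infty=0$. The number $\mathcal K(a)$ is the infimum of $\mathrm{KL}(\nu_a\|\nu')$ over distributions $\nu'$ on $[0,1]$ with mean above $r^*$ [9]. The limit is therefore the lower bound of [4, 15]. Theorem 1 is a special case of Theorem 2.

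### 2.2 General MDPs

Let $\mathcal S$ be a finite state space. Taking action $a_t$ in state $s_t$ produces a reward and a successor $(x_t,s_t')\sim\nu_{s_t,a_t}$, where each $\nu_{s,a}$ is an unknown distribution on $[0,1]\times\mathcal S$. The discount factor is $\gamma\in[0,1]$, with $\gamma=1$ denoting the average-reward criterion.

With a fixed probability $\omega\ge0$, the next state $s_{t+1}$ is drawn from a restart distribution $\mu$. Otherwise $s_{t+1}=s'_t$. When $\gamma=1$ we take $\omega=0$.

**Assumption 1** (Ergodicity). Under every deterministic stationary policy, the chain $(s_t)$, including restarts, is irreducible.

For $\gamma=1$ this is the assumption of [5]. For $\omega=1-\gamma>0$, the stationary distribution of the chain is the discounted state distribution, and Assumption 1 follows from the condition $\min_s\mu(s)>0$ used in [20].

For $\gamma<1$, let $V^*$ be the optimal value function. For $\gamma=1$, let the gain $J^*$ and the relative value $V^*$ solve the average-reward optimality equation. Such a solution exists under Assumption 1 [25]. Define the optimal TD error by
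$$\delta^*(s,x,s')=\begin{cases}x+\gamma V^*(s')-V^*(s),&\gamma<1,\\ x-J^*+V^*(s')-V^*(s),&\gamma=1.\end{cases}$$
The gaps $\Delta(s,a)=-\mathbb E_{\nu_{s,a}}\delta^*$ satisfy $\min_a\Delta(s,a)=0$. Optimal actions need not be unique. Let $N_T(s,a)$ count the visits to $(s,a)$ up to time $T$, and set
$$\mathrm{Reg}_T=\sum_{s,a}\Delta(s,a)\,\mathbb EN_T(s,a).$$

By telescoping $V^*(s_t)$, this equals $TJ^*-\mathbb E\sum_{t\le T}x_t+O(1)$ when $\gamma=1$. It equals $T(1-\gamma)V^*(\mu)-\mathbb E\sum_{t\le T}x_t+O(1)$ when $\omega=1-\gamma>0$. We write $\mathrm{gap}(\pi)$ for $\|V^*-V^\pi\|_\infty$ if $\gamma<1$, and for $J^*$ minus the gain of $\pi$ if $\gamma=1$.

**Definition 1** (Information constant). Let $R^*(s)=\max_{x\in[0,1],\,s'\in\mathcal S}\delta^*(s,x,s')\ge0$. For $\Delta(s,a)>0$, put
$$h_{s,a}(y)=\mathbb E_{\nu_{s,a}}\log(1-y\delta^*),\qquad \mathcal K(s,a)=\sup_{0\le y<1/R^*(s)}h_{s,a}(y).$$
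Since $h'_{s,a}(0)=\Delta(s,a)$, we have $\mathcal K(s,a)>0$. Let $C^*=\sum_{\Delta(s,a)>0}\Delta(s,a)/\mathcal K(s,a)$.

The following bound is essentially that of [5, 24]. Appendix C proves it in our setting.

**Proposition 1** (Lower bound). *Fix $\mathcal S,\mathcal A,\gamma,\omega,\mu$. Suppose an algorithm has $\mathrm{Reg}_T\le T^{o(1)}$ on every MDP satisfying Assumption 1. Then, on every such MDP, $\liminf_T\mathbb EN_T(s,a)/\log T\ge1/\mathcal K(s,a)$ whenever $\Delta(s,a)>0$.*

Our algorithm uses the same schedules on all instances:
$$\alpha_t=t^{-1/2},\qquad \eta_t=t^{-3/4},\qquad \zeta_t=\frac1{\sqrt{\log(t+2)}},\qquad \varepsilon_t=\frac1{\log\log(t+15)}.$$
Set $\gamma_t=\gamma$ if $\gamma<1$, and $\gamma_t=1-\varepsilon_t$ if $\gamma=1$.

> **Algorithm 1** (Truncated NPG with a learned baseline)
>
> Initialize $\theta_1,\Lambda_1\in\mathbb R^{\mathcal S\times\mathcal A}$ and $V_1\in[0,1]^{\mathcal S}$ arbitrarily. For $t=1,2,\dots$:
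>
> 1. Draw $a_t\sim\pi_t(\cdot|s_t)=\mathrm{softmax}(\theta_t(s_t,\cdot))$ and observe $(x_t,s'_t)$.
> 2. Compute the TD error $\delta_t=x_t+\gamma_tV_t(s_t')-V_t(s_t)$ and its largest possible value $R_t=1+\gamma_t\max_sV_t(s)-V_t(s_t)$.
> 3. Set $\lambda_t=\min\big\{\max\{\Lambda_t(s_t,a_t),\varepsilon_t\},\ 1/(R_t+\varepsilon_t)\big\}$ and $\beta_t=\min\{\eta_t/\pi_t(a_t|s_t),\ \lambda_t\}$.
> 4. Update three entries, leaving all others unchanged:
> $$\begin{aligned}\theta_{t+1}(s_t,a_t)&=\theta_t(s_t,a_t)-\log(1-\beta_t\delta_t),\\ V_{t+1}(s_t)&=V_t(s_t)+\alpha_t\delta_t,\\ \Lambda_{t+1}(s_t,a_t)&=\lambda_t-\zeta_t\,\frac{\beta_t}{\lambda_t}\,\frac{\delta_t}{1-\beta_t\delta_t}.\end{aligned}$$

The algorithm stores $2|\mathcal S||\mathcal A|+|\mathcal S|$ table entries and uses each transition once.

From now on Assumption 1 holds, and constants may depend on the MDP and the initialization. A sequence of events indexed by $t$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(t^{-k})$ for every $k$. Put $B_t=1/(1-\gamma_t)$ and $L_t=2B_t/\varepsilon_t$. Both are nondecreasing, and $L_t=O((\log\log t)^2)$.

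The first key fact is that the TD errors at a state telescope through the critic. This controls the normalizer $Z_t(s)=\sum_ae^{\theta_t(s,a)}$.

**Lemma 1** (Bounded normalizer). *The random variable $\Gamma=\sup_{t,s}|\log Z_t(s)|$ satisfies $\mathbb Ee^{k\Gamma}<\infty$ for every $k$.*

Up to a factor $e^{2\Gamma}$, then, an action can lose probability only by being sampled. This limits how fast the policy can commit.

**Lemma 2** (Limited aggressiveness). *Let $w_t(s,a)=e^{-\theta_t(s,a)}$. For every integer $k\ge1$, $(\mathbb E\,w_t(s,a)^k)^{1/k}=O(tL_t^k)$. In particular, for every $\kappa>0$, $\pi_t(a|s)\ge t^{-1-\kappa}$ w.o.p.*

Almost sure convergence is not enough for a regret bound, because rare runs may stay on a plateau for a very long time. The second key fact is that the probability of being on a plateau is summable over time. Define
$$\mathrm{err}_t=\max_{s,x,s'}\big|x+\gamma_tV_t(s')-V_t(s)-\delta^*(s,x,s')\big|.$$

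**Lemma 3** (Escape from plateaus). *For every $\xi>0$ there is $q>1$ such that $\Pr(\sup_{i\ge t}\mathrm{err}_i>\xi)=O(t^{-q})$.*

The third key fact is that the learned truncation level does nearly as well as any fixed one. For a given pair $(s,a)$, write $I_t=\mathbb I\{(s_t,a_t)=(s,a)\}$, $c_t=\beta_t/\lambda_t\in(0,1]$ and $\delta^*_t=\delta^*(s_t,x_t,s'_t)$. A product containing $I_t$ is zero when $I_t=0$.

**Lemma 4** (Learning the truncation level). *Let $\Delta(s,a)>0$, $0<y<1/R^*(s)$ and $\tau>0$. There are $\xi>0$, $t_0$ and random variables $H_t$ such that, whenever $t\ge t_0$ and $\mathrm{err}_t\le\xi$,*
$$\theta_{t+1}(s,a)-\theta_t(s,a)\le-I_tc_t\big[\log(1-y\delta_t^*)-\tau\big]+H_t.$$
*Both $|H_t|$ and $\max_{i\le t}\sum_{j=i}^tH_j$ are bounded above by a deterministic $o(\log t)$.*

**Lemma 5** (Decay of sub-optimal actions). *If $\Delta(s,a)>0$ and $0<\kappa<1/4$, then $\Pr(\pi_t(a|s)>t^{-1+\kappa})=O(t^{-q})$ for some $q>1$.*

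By Lemma 2, a logit falls by at most about $\log T$ in $T$ steps. By Lemmas 3–5, each late sample of a sub-optimal pair lowers its logit by at least about $\mathcal K(s,a)$ on average. Comparing these two quantities gives the main result.

**Theorem 2** (Optimal regret in MDPs). *For every $\gamma\in[0,1]$, every MDP satisfying Assumption 1 and every initialization, Algorithm 1 satisfies*
$$\lim_{T\to\infty}\frac{\mathbb EN_T(s,a)}{\log T}=\frac1{\mathcal K(s,a)}\quad\text{whenever }\Delta(s,a)>0,\qquad\text{and hence}\qquad\lim_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}=C^*.$$
*If some action is sub-optimal, then also $\mathbb E\,\mathrm{gap}(\pi_t)=t^{-1+o(1)}$, and $\mathrm{gap}(\pi_t)=t^{-1+o(1)}$ almost surely.*

## 3 Understanding the Baseline in Optimal Exploration

Sections 3.1 and 3.2 interpret the proof. Section 3.3 shows that the baseline is essential.

### 3.1 The Baseline Sets the Terms of a Bet

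Sampling $(s,a)$ multiplies $w_t(s,a)$ by $1-\beta_t\delta_t$. This is the wealth of a gambler who bets that the action will do worse than the baseline. By Lemma 1, the action is sampled with probability comparable to $1/w_t(s,a)$.

If the action is at least as good as the baseline, the bet is fair or unfavorable. Ville's inequality then says that the wealth grows by a factor $n$ with probability at most $1/n$. Neglecting a good action for $n$ steps thus has probability of order at most $1/n$. The logarithm in Update 2 makes this hold for every admissible step size, so the step size need not be tuned to the gap.

### 3.2 From the Committal Rate to the Optimal Constant

Mei et al. [20] identify $1/t$ as the boundary between sufficient and insufficient exploration. Lemma 2 places Algorithm 1 on that boundary up to $t^{o(1)}$, and thereby fixes the order $\log T$.

The constant depends on how many samples the gambler needs to reach wealth $T$. A fixed bet $y$ needs about $\log T/h_{s,a}(y)$ samples, and the growth-optimal bet needs $\log T/\mathcal K(s,a)$. A second-order expansion puts that bet near $\Delta(s,a)/\mathbb E(\delta^*)^2$. The oracle learning rate of [20] can be read as a cautious version of the same bet.

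### 3.3 Shifted Baselines Fail

Take one state, $\gamma=0$ and $V_1=0$. Let the actor use the baseline $V_t+b$. That is, replace $\delta_t$ by $\delta_t-b$ in the updates of $\theta$ and $\Lambda$, and replace $R_t$ by $R_t+|b|$. The critic is unchanged.

**Proposition 2** (Failure of shifted baselines). *If $b>0$, then $\mathbb EN_T(a)\ge T^{1/4-o(1)}$ for every action of every bandit. If $b<0$, the regret is linear on a two-armed bandit with deterministic rewards.*

In both cases the shift makes the normalizer drift, so actions gain or lose probability without being sampled.

## 4 Conclusion

An incremental on-policy method with a learned value baseline can explore at exactly the optimal asymptotic cost. For the truncated update, this answers the questions of [20]: the baseline can be estimated, the leading constant does not depend on the initialization, and optimal regret requires no confidence bounds.

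Several questions remain. *First*, the result is asymptotic. Our schedules change slowly, and the lower-order terms may be very large. *Second*, the last-iterate rate has a $t^{o(1)}$ factor that we have not removed. *Finally*, the analysis is tabular and uses ergodicity. Without ergodicity, optimal exploration also requires choosing how to reach rarely visited states.

# Appendix

Appendix A contains supporting results that do not depend on Lemmas 1–5. Appendix B proves the main results, Appendix C the lower bound, and Appendix D Proposition 2.

Let $\mathcal F_t$ be the history up to and including $s_t$, and let $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$. The quantities $\lambda_t,\beta_t,c_t$ are determined by $\mathcal F_t$ and $a_t$. Vector norms are sup norms, and $\mathbf 1_s$ is a coordinate vector. The notation $\tilde O$ hides deterministic constants and powers of $L_t$.

## A Supporting Results

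### A.1 One-step Bounds

Write $p_t=\pi_t(a_t|s_t)$ and $\rho_t=1/(1-\beta_t\delta_t)$. Since $1+\gamma_tB_t=B_t$, induction gives $V_t\in[0,B_t]^{\mathcal S}$. Hence $0\le R_t\le B_t$ and $-B_t\le\delta_t\le R_t$. It follows that $\varepsilon_t/(R_t+\varepsilon_t)\le1-\beta_t\delta_t\le1+B_t/\varepsilon_t$. The algorithm is therefore well defined, and
$$1/L_t\le\lambda_t\le L_t,\qquad 1/L_t\le\rho_t\le L_t,\qquad p_t\beta_t\le\eta_t.\tag{1}$$

Put
$$z_t=p_t(\rho_t-1)=p_t\beta_t\delta_t\rho_t=p_t\beta_t\delta_t+p_t\beta_t^2\delta_t^2\rho_t.$$
The update multiplies $e^{\theta_t(s_t,a_t)}$ by $\rho_t$, so
$$Z_{t+1}(s_t)=(1+z_t)Z_t(s_t),\qquad\pi_{t+1}(\cdot|s_t)-\pi_t(\cdot|s_t)=\frac{z_t}{1+z_t}\big(\mathbf 1_{a_t}-\pi_t(\cdot|s_t)\big).\tag{2}$$
We have $z_t=\tilde O(\eta_t)$ and $1+z_t\ge1/L_t$. Thus $1+z_t$ lies between two positive constants, uniformly in $t$.

We collect the remainders in
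$$\chi_t=z_t^2+p_t\beta_t^2\delta_t^2\rho_t+(\eta_t-p_t\beta_t)|\delta_t|\ge0.$$
The last term vanishes unless $p_t<\eta_tL_t$. By (1), each of the three terms is therefore at most $\tilde O(1)\min\{\eta_t,\eta_t^2/p_t\}$. Since $\mathbb E_t[1/p_t]=|\mathcal A|$,
$$\chi_t=\tilde O(\eta_t),\qquad\mathbb E_t\chi_t=\tilde O(\eta_t^2).\tag{3}$$

### A.2 Normalized Values

The following notation covers both criteria. Let $\gamma'$ range over $\{\gamma\}$ if $\gamma<1$, and over $[0,1]$ if $\gamma=1$. Let $r^\pi$ and $P^\pi$ be the mean reward and the successor kernel of $\pi$, without restarts. For $u\in\mathbb R^{\mathcal S}$, let $\bar u$ be the average of its coordinates. Define the matrix $M=M^{\pi,\gamma'}$ by
$$Mu=u-\gamma'P^\pi u+\gamma'\bar u\,\mathbf 1.$$

For $\gamma'<1$, let $d=d^{\pi,\gamma'}$ be the discounted state distribution from a uniform start. For $\gamma'=1$, let it be the stationary distribution. In both cases $d$ is a strictly positive probability vector, and $d^\top Mu=\bar u$.

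If $Mu=0$, then $\bar u=0$ and $u=\gamma'P^\pi u$. This forces $u=0$, using irreducibility when $\gamma'=1$. So $G=M^{-1}$ exists, and $\overline{Gv}=d^\top v$. By compactness, $G$ is bounded and Lipschitz in $(\pi,\gamma')$, and $d$ is bounded away from zero. Fix $C_0\ge1$ such that
$$|G(s,s')|\le C_0\,d(s')\qquad\text{for all }s,s',\pi,\gamma'.\tag{4}$$

Put $u^{\pi,\gamma'}=Gr^\pi$. Its average $d^\top r^\pi$ lies in $[0,1]$. For any vector $u$, define
$$\delta_{u,\gamma'}(s,x,s')=x+\gamma'u(s')-u(s)-\gamma'\bar u,\qquad A_{u,\gamma'}(s,a)=\mathbb E_{\nu_{s,a}}\delta_{u,\gamma'}.$$
If $\gamma'<1$ and $u=V-\gamma'\bar V\mathbf 1$, then $\delta_{u,\gamma'}$ is the usual TD error of $V$. In particular, $u^{\pi,\gamma'}$ corresponds in this way to the discounted value $V^{\pi,\gamma'}$.

Let $u^*=V^*-\gamma\bar V^*\mathbf 1$ if $\gamma<1$. If $\gamma=1$, let $u^*$ be $V^*$ shifted to have average $J^*$. In both cases $\delta^*=\delta_{u^*,\gamma}$. We write $J^*=\bar u^*$ and $J(\pi)=\overline{u^{\pi,\gamma}}$ under either criterion.

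Let $(\pi A)(s)=\sum_a\pi(a|s)A(s,a)$. Since $r^\pi-Mu=\pi A_{u,\gamma'}$, we have the performance difference identity
$$u^{\pi,\gamma'}-u=G^{\pi,\gamma'}\,(\pi A_{u,\gamma'}).\tag{5}$$
Taking $u=u^*$ and using (4) gives
$$J^*-J(\pi)=\sum_{s,a}d^{\pi,\gamma}(s)\pi(a|s)\Delta(s,a),\qquad\|u^*-u^{\pi,\gamma}\|\le C_0\big(J^*-J(\pi)\big).\tag{6}$$
Applying (5) to an optimal policy, with $u=u^{\pi,\gamma}$, gives
$$J^*-J(\pi)\le\max_{s,a}A_{u^{\pi,\gamma},\gamma}(s,a).\tag{7}$$

Along the run, write
$$U_t=u^{\pi_t,\gamma_t},\qquad J_t=\bar U_t,\qquad A_t=A_{U_t,\gamma_t},\qquad e_t=V_t-V^{\pi_t,\gamma_t}.$$
Then $U_t$ and $A_t$ are uniformly bounded, $\pi_tA_t=0$, and
$$|\delta_t-\delta_{U_t,\gamma_t}(s_t,x_t,s_t')|\le2\|e_t\|.\tag{8}$$

### A.3 Visits, Tracking and Improvement

**Lemma 6** (Visits). *There is $c_0>0$ such that, under any algorithm, any fixed interval of $n$ steps contains at least $c_0n$ visits to every state, except with probability $O(e^{-c_0n})$.*

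*Proof.* Start from the set $\{s\}$. Repeatedly add every state from which all actions enter the current set with positive probability. If this process stopped short of $\mathcal S$, some deterministic policy would make the complement closed, contradicting Assumption 1. So, after any history, $s$ is reached within $|\mathcal S|$ steps with probability bounded away from zero. Apply Azuma's inequality to consecutive blocks of this length. ∎

**Lemma 7** (Tracking). *W.o.p., $\|e_t\|\le t^{-1/5}$.*

*Proof.* Consider the window from $t_1=t-\lceil t^{0.52}\rceil$ to $t$. Let
$$W_i=\sum_{j=t_1}^{i-1}\Big[\alpha_j(\delta_j-\mathbb E_j\delta_j)\mathbf 1_{s_j}-\big(V^{\pi_{j+1},\gamma_{j+1}}-V^{\pi_j,\gamma_j}\big)\Big].$$
By (2) and $|\gamma_{j+1}-\gamma_j|=O(1/j)$, each value difference is $\tilde O(t^{-3/4})$. Their total is $\tilde O(t^{-0.23})$. The squared bounds on the martingale increments sum to $\tilde O(t^{-0.48})$. By Azuma's inequality, w.o.p. $\|W_i\|\le\upsilon:=t^{-0.22}$ throughout the window.

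Put $f_i=e_i-W_i$. Since $\mathbb E_i\delta_i=\gamma_i(P^{\pi_i}e_i)(s_i)-e_i(s_i)$, only coordinate $s_i$ of $f_i$ changes at time $i$, and
$$f_{i+1}(s_i)=(1-\alpha_i)f_i(s_i)+\alpha_i\big[\gamma_i(P^{\pi_i}f_i)(s_i)+o_i\big],\qquad|o_i|\le2\upsilon.$$
Suppose $\|f_i\|\le2\upsilon B_t+y$ with $y\ge0$. Then the bracket has absolute value at most $2\upsilon B_t+\gamma_ty$, so the bound persists. Once every state has received a further total step size of at least $1$, the bound holds with $y$ replaced by
$$\gamma_ty+e^{-1}(1-\gamma_t)y\le\Big(1-\frac1{2B_t}\Big)y.$$

By Lemma 6, w.o.p. this happens in each of $\Omega(t^{0.02})$ consecutive blocks of length $\lceil\sqrt t/c_0\rceil$. Starting from $y=B_t$, we obtain
$$\|e_t\|\le(2B_t+1)\upsilon+B_t\exp\big(-\Omega(t^{0.02}/B_t)\big)\le t^{-1/5}$$
for large $t$. ∎

**Lemma 8** (Movement requires improvement). *For every $\tau>0$, w.o.p.,*
$$\|U_j-U_i\|\le C_0(J_j-J_i)+\tau\qquad\text{for all }j\ge i\ge t.$$

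*Proof.* Let $\phi(u)=C_0\bar u\pm u(s)$ for a state $s$ and a choice of sign. It suffices to show that, w.o.p., $\phi(U_j)\ge\phi(U_i)-\tau$ for all $j\ge i\ge t$. By (4), $\phi(G\mathbf 1_{s'})\ge0$ for every $s'$.

Changes of the discount after time $t$ move $\phi(U_i)$ by $O(\varepsilon_t)=o(1)$ in total. The remaining increment is $Y_i=\phi(u^{\pi_{i+1},\gamma_i}-U_i)$. By (2), (5) and the Lipschitz continuity of $G$,
$$\begin{aligned}Y_i&=\phi(G^{\pi_{i+1},\gamma_i}\mathbf 1_{s_i})\,\frac{z_i}{1+z_i}\,A_i(s_i,a_i)\\&=\phi(G^{\pi_i,\gamma_i}\mathbf 1_{s_i})\,p_i\beta_i\,\delta_iA_i(s_i,a_i)+O(\chi_i).\end{aligned}$$
Write $A=A_i(s_i,a_i)$. By (8),
$$\mathbb E[\delta_iA\mid\mathcal F_i,a_i]\ge A^2-2|A|\|e_i\|\ge-\|e_i\|^2.$$
Together with (1) and (3), this gives
$$|Y_i|=\tilde O(\eta_i),\qquad\mathbb E_iY_i\ge-O(\eta_i\|e_i\|^2)-\tilde O(\eta_i^2).$$

By Lemma 7 and a union bound, w.o.p. the negative parts of $\mathbb E_iY_i$ sum over $i\ge t$ to $O(t^{-3/20})$. The squared bounds on $Y_i-\mathbb E_iY_i$ sum over $i\ge t$ to $\tilde O(t^{-1/2})$. By the maximal Azuma inequality, w.o.p. all partial sums of these martingale differences are at most $\tau/4$ in absolute value. ∎

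## B Proofs of the Main Results

### Proof of Lemma 1

We have $\log(1+z_i)=\eta_i\delta_i+O(\chi_i)$. The critic update gives $\mathbb I\{s_i=s\}\eta_i\delta_i=i^{-1/4}(V_{i+1}(s)-V_i(s))$. By (2),
$$\log Z_{t+1}(s)=\log Z_1(s)+\sum_{i\le t}i^{-1/4}\big(V_{i+1}(s)-V_i(s)\big)+O\Big(\sum_{i\le t}\chi_i\Big).$$
Summation by parts bounds the first sum by a constant, because $0\le V_i\le B_i$ and $\sum_iB_i\,i^{-5/4}<\infty$. Hence $\Gamma=O(1+\sum_i\chi_i)$.

The $\chi_i$ are nonnegative and uniformly bounded. For fixed $k>0$ we therefore have $e^{k\chi_i}\le1+O(\chi_i)$, and (3) gives $\mathbb E_ie^{k\chi_i}\le1+\tilde O(i^{-3/2})$. The product of these deterministic bounds converges, so $\mathbb E\exp(k\sum_i\chi_i)<\infty$. ∎

### Proof of Lemma 2

Write $w_t=w_t(s,a)$ and $n_t=(\mathbb Ew_t^k)^{1/k}$. The weight $w_t$ changes only when $(s,a)$ is sampled, and then grows by a factor of at most $L_t$. Also $\pi_t(a|s)w_t=1/Z_t(s)\le e^\Gamma$. Hölder's inequality gives
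$$n_{t+1}^k\le n_t^k+L_t^k\,\mathbb E[w_t^{k-1}e^\Gamma]\le n_t^k+L_t^k(\mathbb Ee^{k\Gamma})^{1/k}n_t^{k-1}\le\big(n_t+L_t^k(\mathbb Ee^{k\Gamma})^{1/k}\big)^k.$$
Summing over $t$ and using Lemma 1 proves the first claim. The second follows from $\pi_t(a|s)\ge e^{-\Gamma}/w_t$ and Markov's inequality with large $k$. ∎

### Proof of Lemma 3

Put $g=\min\{1,\xi/(25C_0)\}$ and $m=\lceil2C_0/g\rceil$. By (8), there is a constant $D\ge1$ such that $|\delta_i|\le D$ whenever $\|e_i\|\le1$. Let $q=1+g^2/(2D^2)$, and choose $\kappa>0$ so small that
$$q':=q(1-\kappa-5\kappa m)>1.$$
We prove the bound with exponent $q'$. Fix a large $t$.

**Step 1: stages.** Let $\sigma_0=\lceil t^\kappa\rceil$. Call a time $i$ *regular* if, for all $s$ and $a$:

- $\|e_i\|\le g$;
- $t^{-\kappa}\le Z_i(s)\le t^\kappa$;
- $w_i(s,a)\le i\,t^\kappa$;
- state $s$ is visited at least $c_0i/3$ times during $[i/2,i)$.

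Regularity of $i$ is $\mathcal F_i$-measurable. By Lemmas 1, 2, 6 and 7, w.o.p. every $i\in[\sigma_0,t]$ is regular.

Let $\vartheta$ be the first time $i\ge\sigma_0$ at which $i=t$, or $i$ is not regular, or $\max_{s,a}A_i(s,a)<7g$. Define stopping times
$$\sigma_{n+1}=\vartheta\wedge\inf\{i>\sigma_n:\|U_i-U_{\sigma_n}\|>g\}.$$
Apply Lemma 8 from time $\sigma_0$ with $\tau=g/2$. On its event, each stage that ends before $\vartheta$ raises $J_i$ by more than $g/(2C_0)$. Since $J_i\in[0,1]$, w.o.p. $\sigma_m=\vartheta$.

**Step 2: a supermartingale within a stage.** Condition on $\mathcal F_{\sigma_n}$ with $\sigma_n<\vartheta$. Choose $(s,a)$ with $A_{\sigma_n}(s,a)\ge7g$, and write $w_i=w_i(s,a)$. For $\sigma_n\le i<\sigma_{n+1}$,
$$A_i(s,a)\ge7g-3g-O(\varepsilon_{\sigma_0})\ge3g.$$

If $(s,a)$ is sampled at such a time, (8) shows that $\delta_i$ has conditional mean at least $g$. Since $\delta_i\le R_i$, this forces $R_i\ge g$, and hence $\beta_i\le1/g$. For $v\ge-1$ and $1<q\le2$,
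$$(1+v)^q\le(1+v)\big(1+(q-1)v\big)=1+qv+(q-1)v^2.$$
On $\{s_i=s\}$ we therefore have
$$\mathbb E\big[(1-\beta_i\delta_i)^q\,\big|\,\mathcal F_i,a_i=a\big]\le1-\beta_ig+(q-1)\beta_i^2D^2\le1-\beta_ig/2.$$
The step size for this action satisfies $\pi_i(a|s)\beta_i\ge\min\{\eta_i,\pi_i(a|s)/L_t\}$. It follows that
$$Q_i=w_i^q\exp\Big(\frac g2\sum_{j=\sigma_n}^{i-1}\mathbb I\{s_j=s\}\min\{\eta_j,\pi_j(a|s)/L_t\}\Big),$$
stopped at $\sigma_{n+1}$, is a nonnegative supermartingale. Its initial value is at most $(\sigma_nt^\kappa)^q$.

**Step 3: the length of a stage.** Let $\ell\ge2\sigma_n$ be an integer, and suppose $\sigma_{n+1}>\ell$. Then $\ell<t$, and every time in $[\sigma_n,\ell]$ is regular. We claim that $Q_i\ge(\ell t^{-3\kappa})^q$ for some $i\in[\sigma_n,\ell]$.

This is clear if $w_i\ge\ell t^{-3\kappa}$ at one of these times. Otherwise $\pi_i(a|s)=1/(w_iZ_i(s))\ge t^{2\kappa}/\ell$ at all of them. The exponent in $Q_\ell$ is then at least
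$$\frac{gc_0}{6}\min\{\ell^{1/4},\,t^{2\kappa}/L_t\}=\Omega(t^{\kappa/4}).$$
Since $w_\ell\ge1/Z_\ell(s)\ge t^{-\kappa}$, we get $Q_\ell\ge t^q$ for large $t$. This proves the claim.

Ville's inequality now gives
$$\Pr(\sigma_{n+1}>\ell\mid\mathcal F_{\sigma_n})\le(\sigma_nt^{4\kappa}/\ell)^q.$$
The same bound is trivial for $1\le\ell<2\sigma_n$. Since $\sigma_{n+1}\le t$, summing the tail yields
$$\mathbb E[\sigma_{n+1}^q\mid\mathcal F_{\sigma_n}]\le O(\log t)\,(\sigma_nt^{4\kappa})^q\le\sigma_n^q\,t^{5\kappa q}.$$
This also holds when $\sigma_n=\vartheta$. Iterating and applying Markov's inequality,
$$\Pr(\sigma_m=t)\le\sigma_0^q\,t^{5\kappa qm-q}=O(t^{-q'}).$$

**Step 4: conclusion.** Outside an event of probability $O(t^{-q'})$, the time $\vartheta$ is regular and smaller than $t$. Hence $\max A_\vartheta<7g$.

Replacing $\gamma_i$ by $\gamma$ changes $U_i$ and $A_i$ by $o(1)$, uniformly over $i\ge\sigma_0$. So (7) gives $J_\vartheta\ge J^*-7g-o(1)$. The event from Lemma 8 then gives $J(\pi_i)\ge J^*-8g$ for all $i\ge t$. By (6) and Lemma 7,
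$$\mathrm{err}_i\le3\|u^{\pi_i,\gamma}-u^*\|+2\|e_i\|+o(1)\le25C_0g\le\xi$$
for all $i\ge t$, with total failure probability $O(t^{-q'})$. ∎

### Proof of Lemma 4

We use the online gradient descent argument of [29]. Put
$$F_t=(\Lambda_t(s,a)-y)^2,\qquad H_t=\frac{F_t-F_{t+1}}{2\zeta_t}.$$
By (1), $F_t=\tilde O(1)$. Since $1/\zeta_t$ increases, summation by parts gives
$$\sum_{j=i}^tH_j\le\frac{\max_{j\le t}F_j}{2\zeta_t}=\tilde O(\sqrt{\log t})=o(\log t).$$
The bound on $|H_t|$ is immediate. If $I_t=0$, both sides of the claimed inequality vanish, so suppose $I_t=1$.

When $\mathrm{err}_t\le\xi$, we have $|\delta_t-\delta^*_t|\le\xi$ and $|R_t-R^*(s)|\le\xi$. Also $1-y\delta_t^*\ge1-yR^*(s)>0$. Thus, for small $\xi$ and large $t$,
$$y\in[\varepsilon_t,\,1/(R_t+\varepsilon_t)],\qquad\log(1-y\delta_t)\ge\log(1-y\delta^*_t)-\tau/2.$$
The value $\lambda_t$ is the projection of $\Lambda_t(s,a)$ onto this interval, so $(\lambda_t-y)^2\le F_t$.

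Holding $c_t$ and $\delta_t$ fixed, define the convex function $f(v)=-\log(1-c_tv\delta_t)$ on the same interval. The logit increment is $f(\lambda_t)$, and $\Lambda_{t+1}(s,a)=\lambda_t-\zeta_tf'(\lambda_t)$. Therefore
$$f(\lambda_t)-f(y)\le f'(\lambda_t)(\lambda_t-y)\le H_t+\tfrac12\zeta_tf'(\lambda_t)^2.$$
The last term is at most $c_t\zeta_tB_t^2L_t^2/2$, which is at most $c_t\tau/2$ for large $t$. Finally, concavity of the logarithm gives $f(y)\le-c_t\log(1-y\delta_t)$. ∎

### Proof of Lemma 5

Let $k=12/\kappa$. The derivative of $\mathbb E_{\nu_{s,a}}(1-y\delta^*)^{-k}$ at $y=0$ is $-k\Delta(s,a)<0$. We can therefore choose $y\in(0,1/R^*(s))$ and $\tau>0$ such that $X=\log(1-y\delta^*)-2\tau$ satisfies $\mathbb E_{\nu_{s,a}}e^{-kX}\le1$. By Jensen's inequality, $\mathbb Ee^{-kcX}\le1$ for all $c\in[0,1]$.

Let $X_j$ be the value of $X$ at time $j$. For each $i$, the variable $\exp(-k\sum_{j=i}^{t-1}I_jc_jX_j)$ has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-t^{-2}$,
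$$-\sum_{j=i}^{t-1}I_jc_jX_j\le\frac3k\log t=\frac\kappa4\log t\qquad\text{for all }i\le t.$$

Take $\xi$ from Lemma 4. By Lemmas 1 and 3, outside an event of probability $O(t^{-q})$ with $q>1$, we also have $\Gamma\le(\kappa/16)\log t$ and $\mathrm{err}_i\le\xi$ for all $i\ge t/2$. Summing Lemma 4 then gives, for large $t$ and all $i\in[t/2,t]$,
$$\log\pi_t(a|s)-\log\pi_i(a|s)\le-\tau\sum_{j=i}^{t-1}I_jc_j+\frac\kappa2\log t.$$
If $\pi_t(a|s)>t^{-1+\kappa}$, this implies
$$\min_{t/2\le i\le t}\pi_i(a|s)\ge t^{-1+\kappa/2},\qquad\sum_{t/2\le j<t}I_jc_j\le\frac{\log t}{\tau}.\tag{9}$$

It remains to show that (9) fails w.o.p. By (1),
$$m_j:=\mathbb E_j[I_jc_j]\ge\mathbb I\{s_j=s\}\min\{\pi_j(a|s),\eta_t/L_t\}.$$
On the event of Lemma 6, the first part of (9) therefore gives $\sum_{t/2\le j<t}m_j=\Omega(t^{\kappa/2})$. Since $e^{-v}\le1-v/2$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_{t/2\le j<t}(m_j/2-I_jc_j)\Big)\le1.$$
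By Markov's inequality, (9) and the event of Lemma 6 hold together with probability $\exp(-\Omega(t^{\kappa/2}))$. ∎

### Proof of Theorems 1 and 2

**First part: regret.** Fix $(s,a)$ with $\Delta(s,a)>0$. Choose $y\in(0,1/R^*(s))$ with $h:=h_{s,a}(y)>0$, and let $0<\tau<h$. Take $\xi$ and $H_t$ from Lemma 4.

The event
$$\mathcal G_t=\{\mathrm{err}_t\le\xi,\ \pi_t(a|s)\le t^{-4/5}\}$$
belongs to $\mathcal F_t$. By Lemmas 3 and 5, $\Pr(\mathcal G_t^c)=O(t^{-q})$ for some $q>1$. On $\mathcal G_t$ and for large $t$, we have $\eta_t/\pi_t(a|s)\ge t^{1/20}\ge L_t$. Hence $c_t=1$ whenever $I_t=1$.

Define
$$\Psi_t=\theta_{t+1}(s,a)-\theta_t(s,a)-H_t+(h-\tau)I_t.$$
For large $t$, Lemma 4 gives $\mathbb E_t\Psi_t\le0$ on $\mathcal G_t$. On every outcome, $|\Psi_t|=O(\log(t+1))$. Thus
$$\sum_{t\le T}\mathbb E\Psi_t\le O(1)+\sum_tO\big(t^{-q}\log(t+1)\big)=O(1).$$
Telescoping and applying Jensen's inequality and Lemma 2 with $k=1$, we obtain
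$$\begin{aligned}(h-\tau)\,\mathbb EN_T(s,a)&\le\mathbb E[-\theta_{T+1}(s,a)]+o(\log T)\\&\le\log\mathbb Ew_{T+1}(s,a)+o(\log T)\\&\le(1+o(1))\log T.\end{aligned}$$
Letting $\tau\downarrow0$ and taking the supremum over $y$ gives $\limsup_T\mathbb EN_T(s,a)/\log T\le1/\mathcal K(s,a)$.

This holds on every MDP satisfying Assumption 1. Proposition 1 therefore applies to Algorithm 1 and supplies the matching lower limit.

**Second part: the last iterate.** The quantity $\mathrm{gap}(\pi)$ is within constant factors of $\sum_{s,a}\pi(a|s)\Delta(s,a)$. For $\gamma=1$ this follows from (6). For $\gamma<1$ it follows from $V^*-V^\pi=(I-\gamma P^\pi)^{-1}(\pi\Delta)$.

By Lemmas 2 and 5, for every small $\kappa>0$ there is $q>1$ such that
$$\Pr\big(t^{-1-2\kappa}\le\mathrm{gap}(\pi_t)\le t^{-1+2\kappa}\big)\ge1-O(t^{-q}).$$
The claim in expectation follows because the gap is bounded. The almost sure claim follows from the Borel–Cantelli lemma.

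With one state and $\gamma=0$, we have $\delta^*=x-r^*$ and $R^*=1-r^*$. This gives Theorem 1. ∎

## C Proof of the Lower Bound

*Proof of Proposition 1.* We combine the standard change of measure [5, 15] with the tilted distribution of [9]. Fix $(s,a)$ with $\Delta(s,a)>0$, and drop these arguments from $\nu,h,R^*,\mathcal K$. If $R^*=0$, then $\delta^*\le0$ has negative mean, so $\mathcal K=\infty$ and there is nothing to prove. Assume $R^*>0$.

**An alternative distribution.** For $y<1/R^*$,
$$\mathbb E_\nu\frac1{1-y\delta^*}=1-yh'(y).$$
If $h'$ vanishes in $(0,1/R^*)$, let $y^*$ be that point. Otherwise $h'>0$ throughout, and we put $y^*=1/R^*$. The measure $\nu/(1-y^*\delta^*)$ has mass $1$ in the first case. In the second case its mass is at most $1$, by Fatou's lemma.

Put any missing mass on an outcome $o$ at which $\delta^*=R^*$, and call the resulting distribution $\nu^\circ$. In both cases $\mathbb E_{\nu^\circ}[1-y^*\delta^*]=1$, so $\mathbb E_{\nu^\circ}\delta^*=0$. Moreover,
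$$\mathrm{KL}(\nu\|\nu^\circ)\le\mathbb E_\nu\log(1-y^*\delta^*)\le\mathcal K.$$
For $\tau\in(0,1)$, let $\nu'$ be the mixture of $\nu^\circ$, with weight $1-\tau$, and the point mass at $o$. Then
$$\mathbb E_{\nu'}\delta^*>0,\qquad\mathrm{KL}(\nu\|\nu')\le\mathcal K-\log(1-\tau).$$

**The alternative MDP.** Replace $\nu$ by $\nu'$ at $(s,a)$ only. No transition is removed, so Assumption 1 still holds.

Consider the policy that plays $a$ at $s$ and an originally optimal action elsewhere. Applying (5) in the new MDP with $u=u^*$ shows that this policy has $J>J^*$. Every policy that avoids $(s,a)$ still has $J\le J^*$. By (6) in the new MDP, any policy using only zero-gap actions is optimal there. Hence $a$ is the only zero-gap action at $s$ in the new MDP.

**Change of measure.** Let $c_0$ be the constant of Lemma 6 for the new MDP, and let $E=\{N_T(s,a)\le c_0T/2\}$. The regret assumption and Markov's inequality give $\Pr(E)\to1$ in the original MDP. Together with Lemma 6, they give $\Pr'(E)\le T^{-1+o(1)}$ in the new one. The chain rule and data processing inequality for relative entropy yield
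$$\mathbb EN_T(s,a)\,\mathrm{KL}(\nu\|\nu')\ge\Pr(E)\log\frac1{\Pr'(E)}-\log2\ge(1-o(1))\log T.$$
Letting $\tau\downarrow0$ completes the proof. ∎

## D Proof for Understanding the Baseline

*Proof of Proposition 2.* The bounds (1)–(3) hold for the shifted TD error, with $B_t$ replaced by $1+|b|$ and $L_t$ redefined accordingly.

**First part: $b>0$.** The proof of Lemma 1 now gives
$$\mathbb E\log Z_{T+1}=-b\sum_{t\le T}\eta_t+O(1)=-4bT^{1/4}+O(1).$$
Every logit satisfies $\theta_{T+1}(a)\le\log Z_{T+1}$, and each sample of $a$ lowers it by at most $\log L_T$. Therefore
$$\mathbb EN_T(a)\ge\frac{4bT^{1/4}-O(1)}{\log L_T}.$$

**Second part: $b<0$.** Let actions $1$ and $2$ have deterministic rewards $1$ and $1/2$. Consider the path on which action $2$ is always drawn. On this path $V_t\le1/2$, so $\delta_t-b\ge|b|$. Also $\beta_t\ge\min\{\eta_t,1/L_t\}=\Omega(\eta_t)$.

Since $-\log(1-z)\ge z$, the logit of action $2$ grows at least as fast as a positive multiple of $t^{1/4}$. The logit of action $1$ stays fixed, so $\sum_t\pi_t(1)<\infty$ along this path. The path therefore has probability $\prod_t(1-\pi_t(1))>0$. It incurs regret $1/2$ at every step, so the expected regret is linear. ∎
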